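# On the Indistinguishability of RFF-Dequantizable and Classically Hard Quantum Learning Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum learning model is dequantized by random Fourier features (RFF) if some distribution over frequencies lets a classical learner match its risk. Sufficient conditions are known for quantum neural networks and quantum kernels. It has been open whether these conditions can be checked, or the distribution found, efficiently. We show that, under standard cryptographic assumptions, neither is possible in general, even with a quantum computer, the full circuit and a sampler for the data. We construct two families of tasks, both solved by Hamiltonian-encoded quantum models. In the first, the models satisfy the sufficient conditions exactly and a single cosine classifies the data without error. In the second, no polynomial-size classical circuit beats random guessing. No efficient quantum algorithm can tell the families apart. A model can therefore be RFF-dequantized while every classical substitute remains infeasible to find. The main tool is an unconditional theorem: a function of polynomial Fourier sum can verify an arbitrary computation with exponentially small error.

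## I. Introduction

A quantum learning model is of little use if an efficient classical model predicts equally well. Random Fourier features (RFF) [1] are a standard way to obtain such classical models, because quantum neural networks (QNNs) and quantum kernels (QKs) with Hamiltonian encoding are finite Fourier series [2–4].

Sahebi, Barthe, Suzuki, Holmes and Grossi [5] gave sufficient conditions for RFF to match these models on any data distribution. For a QNN, the absolute values of the Fourier coefficients should have a polynomial sum. For a QK, the square roots of the diagonal Fourier coefficients should have a polynomial sum, and the optimal decision function should have polynomial norm. These results prove that a good sampling distribution *exists*. Ref. [5] leaves open whether the conditions can be verified, and the distribution obtained, without an exponentially expensive Fourier transform.

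There are reasons to hope so. For uniformly distributed inputs, the relevant frequencies can be found from evaluations of the model [6]. A quantum computer can also sample from the diagonal Fourier distribution of a QK. One might therefore expect that any model meeting the conditions can be converted into a classical one, after a polynomial amount of quantum work.

In this work we show that this expectation is false. We construct "easy" and "hard" instances that lie at opposite extremes of dequantizability and are computationally indistinguishable (Table I). It follows that no efficient test recognizes RFF-dequantizability. It also follows that no efficient procedure finds a useful classical predictor of any form for the easy instances.

**Table I. Summary of Theorem III.1 and Corollary III.2.**

| | Easy instances | Hard instances |
|---|---|---|
| Error of the QNN and of the QK classifier | zero | zero |
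| Conditions of Ref. [5] | hold | fail |
| Best classical predictor | one cosine, zero error | chance level |
| Best classical predictor that a quantum computer can efficiently find | chance level | chance level |

Hiding a useful frequency in the *data* is simple: one appends a lattice encryption of the label. The conditions of Ref. [5], however, constrain the *model* on its whole domain, including malformed inputs. We need a public circuit that agrees everywhere with a function of small Fourier sum, although its frequencies depend on a key that the circuit must not reveal. Section III.C describes how we achieve this. Related work is discussed in App. A.

## II. Preliminaries

The security parameter is $n$, and all statements are for sufficiently large $n$. We write $\mathrm{negl}(n)$ for a quantity smaller than every inverse polynomial. For a prime $Q$, let $e_Q(a)=e^{2\pi i a/Q}$. The Frobenius norm is $\|\cdot\|_2$.

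### A. Classical Framework

*Supervised learning.* A task is a distribution $P$ on pairs $(x,y)\in[0,2\pi)^d\times\{\pm1\}$. The hinge risk of $f$ is $\mathbb E\max\{0,1-yf(x)\}$. Our tasks are supported on a finite grid. A *classical predictor* is a Boolean circuit $h$, and its accuracy is $\mathrm{acc}_P(h)=\Pr[h(x)=y]$.

*Random Fourier features.* The *Fourier sum* of $f(x)=\sum_\omega c_\omega e^{i\omega\cdot x}$ is $\|\hat f\|_1=\sum_\omega|c_\omega|$. It is submultiplicative. Suppose that $|c_\omega|\le Mp_\omega$ for a distribution $p$. For $\omega\sim p$, the quantity $c_\omega e^{i\omega\cdot x}/p_\omega$ is then an unbiased estimate of $f(x)$ bounded by $M$. An average of $D$ samples has mean squared error at most $M^2/D$ at every $x$.

*Cryptographic assumption.* We use learning with errors (LWE) [7].

**Assumption II.1 (LWE).** Let the modulus $Q$ and the number of samples $N$ be polynomially bounded. Let $\mathbf A\in\mathbb Z_Q^{N\times n}$ and $s\in\mathbb Z_Q^n$ be uniform, and let $e$ have independent discrete Gaussian entries of width greater than $2\sqrt n$. Then polynomial-size quantum circuits distinguish $(\mathbf A,\mathbf As+e)$ from uniform with only negligible advantage.

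### B. Quantum Framework

*Models.* In a Hamiltonian encoding, the input enters the circuit only through gates $e^{ix_jH}$. Let $\rho(x)=\sum_\omega\rho_\omega e^{i\omega\cdot x}$ be the pure state that the circuit prepares. A QNN outputs $\mathrm{Tr}[O\rho(x)]$ for an observable $O$. The fidelity QK is $k(x,x')=\mathrm{Tr}[\rho(x)\rho(x')]$. Its diagonal Fourier coefficients $q_\omega=\|\rho_\omega\|_2^2$ form a probability distribution. The function $\mathrm{Tr}[O\rho(\cdot)]$ has norm at most $\|O\|_2$ in the reproducing kernel Hilbert space (RKHS) of $k$.

*RFF dequantization.* A task is RFF-dequantized [4, 5] if, for some distribution $p$, polynomially many sampled frequencies and training points bring the classical risk within $\epsilon$ of the best quantum risk. Let $f_q$ minimize the quantum risk. For the hinge loss, Ref. [5] proves that the following conditions suffice.

- **QNN:** $\|\hat f_q\|_1\le\mathrm{poly}(d)$, with the aligned distribution $p_\omega\propto|c_\omega|$.
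- **QK:** $\sum_\omega\sqrt{q_\omega}\le\mathrm{poly}(d)$ and $\|f_q\|_k\le\mathrm{poly}(d)$, with the aligned distribution $p_\omega\propto\sqrt{q_\omega}$.

*Source of quantum advantage.* Our construction starts from any predicate of the following kind.

**Definition II.2 (Certified predicate).** A family of functions $g:\{0,1\}^{\mathrm{poly}(n)}\to\{0,1\}$ is *certified* if it has three polynomial-time algorithms:

1. a bounded-error quantum algorithm that computes $g$;
2. a classical verifier that accepts $(u,\beta,w)$ only if $\beta=g(u)$;
3. a classical sampler that outputs accepted triples $(u,g(u),w)$.

It is *classically hard* if polynomial-size classical circuits predict $g(u)$ from a sampled $u$ with probability at most $1/2+\mathrm{negl}(n)$.

For example, let $u=\gamma^w$ for a given generator $\gamma$ modulo an $n$-bit prime, and let $g(u)$ indicate whether $w$ lies in the upper half of its range. This predicate is certified by Shor's algorithm [8]. It is classically hard unless discrete logarithms have polynomial-size circuits for infinitely many $n$ [9].

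## III. Limits of Constructive RFF Dequantization

### A. Two Indistinguishable Families

An instance is specified by a public string $\sigma$, called the *seed*. The circuits and the data sampler are computed from the seed alone.

**Theorem III.1 (Main theorem).** Suppose Assumption II.1 holds and $g$ is a classically hard certified predicate. There are polynomially bounded $d\ge n$ and $M$, and two efficiently samplable seed distributions $\mathsf E$ and $\mathsf H$. A classical polynomial-time algorithm turns a seed $\sigma$ into a Hamiltonian-encoded QNN $f_\sigma$ with values in $[-1,1]$, a Hamiltonian-encoded QK $k_\sigma$, and a classical sampler for a task $P_\sigma$. They have the following properties.

- **Accuracy.** For every seed, $yf_\sigma(x)\ge1-2^{-d}$ on the support of $P_\sigma$. The RKHS of $k_\sigma$ contains a function of norm at most $3M$ with zero hinge risk.

- **Dequantizability.** Except with negligible probability over $\sigma\sim\mathsf E$,
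$$\|\hat f_\sigma\|_1\le M\qquad\text{and}\qquad\sum_\omega\sqrt{q_\omega}\le3 .$$
Moreover, the coefficients of $f_\sigma$ obey $|c_\omega|\le Mp_\omega$ for a distribution $p$ that can be sampled classically in expected polynomial time, given a polynomial-length advice string. There is also an integer frequency $\omega^*$ with $y\cos(\omega^*\cdot x)\ge1/2$ on the support of $P_\sigma$.

- **Hardness.** For every polynomial $T$,
$$\mathbb E_{\sigma\sim\mathsf H}\ \max_{\mathrm{size}(h)\le T(n)}\mathrm{acc}_{P_\sigma}(h)\le\tfrac12+\mathrm{negl}(n).$$

- **Indistinguishability.** Polynomial-size quantum circuits distinguish $\mathsf E$ from $\mathsf H$ with only negligible advantage.

The proof is in App. D. One extra qubit gives the trainable class $\{\cos\theta\cdot f_\sigma\}$, in which $f_\sigma$ minimizes both the hinge risk and the squared risk. The easy instances therefore meet both sets of conditions in Sec. II.B.

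Shot noise is no obstacle for these models. On the data, and up to exponentially small error, $k_\sigma$ equals $1$ for equal labels and $\cos^2(1/M)$ for different labels. One labelled example and polynomially many shots thus classify a new point.

### B. Finding and Testing

**Corollary III.2 (No classical predictor can be found).** Let a polynomial-time quantum algorithm receive $\sigma\sim\mathsf E$ and output a classical predictor $h$. Under the assumptions of Theorem III.1,
$$\mathbb E\,\mathrm{acc}_{P_\sigma}(h)\le\tfrac12+\mathrm{negl}(n).$$

*Proof.* Given a seed, run the algorithm, draw $(x,y)\sim P_\sigma$, and accept if $h(x)=y$. Under $\mathsf H$ this accepts with probability at most $1/2+\mathrm{negl}(n)$. By indistinguishability, the same holds under $\mathsf E$. ∎

The algorithm may inspect the circuits, run them in superposition and generate its own training data. In particular, it cannot sample from the aligned distributions, since RFF training would turn the samples into an accurate predictor. For the QNN a suitable classical sampler even exists, so the difficulty lies entirely in finding it. The corollary also covers tensor networks and neural networks, because $h$ is arbitrary.

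**Corollary III.3 (Dequantizability cannot be tested).** Under the same assumptions, no polynomial-time quantum algorithm, given a model's circuit and a data sampler, decides with bounded error between these two cases:

1. the model satisfies the conditions of Sec. II.B, and one cosine classifies the data perfectly;
2. no classical predictor of size $T(n)$ has accuracy above $0.51$.

Here $T$ is any fixed polynomial, and the polynomial bounds in case 1 are those of Theorem III.1.

*Proof.* Almost all seeds from $\mathsf E$ are in case 1. The best accuracy is always at least $1/2$, so Markov's inequality puts almost all seeds from $\mathsf H$ in case 2. A test would distinguish the two. ∎

### C. Verification with a Small Fourier Sum

We say that $F:\mathbb F_Q^d\to\mathbb C$ has an *expansion of weight* $W$ if
$$F(X)=\mathbb E\big[\alpha\,e_Q(\kappa\cdot X)\big]$$
for a random pair $(\alpha,\kappa)$ with $|\alpha|\le W$, where $\kappa$ can be sampled classically in expected polynomial time. Such an $F$ has Fourier sum at most $W$. Weights multiply under products.

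**Theorem III.4 (Fourier verification).** Let $Q\ge5$ be prime, let $1\le t\le\sqrt Q$ be an integer, and let $\mathcal S$ be a system of quadratic equations in $m$ variables over $\mathbb F_Q$. There are a dimension $d\le(mQt+1)^7$, an encoding $\mathrm{ev}:\mathbb F_Q^m\to\mathbb F_Q^d$, a linear map $z:\mathbb F_Q^d\to\mathbb F_Q^m$ with $z(\mathrm{ev}(\zeta))=\zeta$, a set $\mathcal L\subseteq\mathbb F_Q^d$, and a real function $\Phi$ on $\mathbb F_Q^d$ with these properties.

- **Bounded Fourier sum.** $\Phi$ has an expansion of weight $3Q^3$.
- **Completeness.** If $\zeta$ solves $\mathcal S$, then $\mathrm{ev}(\zeta)\in\mathcal L$ and $\Phi(\mathrm{ev}(\zeta))=1$.
- **Soundness.** For $X\in\mathcal L$ we have $\Phi(X)\in[0,1]$, and $\Phi(X)=0$ unless $z(X)$ solves $\mathcal S$.
- **Small tail.** For $X\notin\mathcal L$, the value $\Phi(X)$ is the mean of an efficiently samplable real random variable of absolute value at most $3Q^{2-t}$.

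The maps $\mathrm{ev}$ and $z$, membership in $\mathcal L$, and $\Phi$ on $\mathcal L$ are computable in time $\mathrm{poly}(Q,m,|\mathcal S|)$.

The proof is in App. C. The Fourier sum does not depend on the size of the system, and the tail can be made exponentially small in $\sqrt Q$.

We use the theorem as follows. A data point encodes an input $u$, an LWE encryption of $g(u)$, and a zero-knowledge proof that the two are consistent. Decryption depends on a single linear form. Hence the function "verify with $\Phi$, then decrypt" has a small Fourier sum. On $\mathcal L$, a quantum computer evaluates this function without the key, by computing $g(u)$.

The tail requires a second idea. It cannot simply be dropped, since a uniform error $\delta$ can change the Fourier sum by up to $Q^{d/2}\delta$. Instead, the circuit *guesses the secret key* and checks its guess against the public key. The tail is smaller than the probability of a correct guess, so this rare branch can reproduce it exactly in expectation.

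### D. Scope of the Result

Two features of the construction are necessary. First, the data cannot be uniform, because of the algorithms of Ref. [6].

Second, the kernel cannot be shift invariant, by the following standard argument. For integer frequencies, prepare $\sum_x|x\rangle|\psi(x)\rangle|\overline{\psi(x)}\rangle$ over a fine grid, where $|\psi(x)\rangle$ is the encoded state. Measuring the first register in the Fourier basis samples from $q$. If $k$ is shift invariant, then $\|f\|_k^2=\sum_\omega|c_\omega|^2/q_\omega$. So $D$ such samples approximate $f$ with mean squared error at most $\|f\|_k^2/D$ on any data. The obstruction thus belongs to the non-stationary kernels that Ref. [5] brought into the RFF framework.

## IV. Conclusion

We have shown that the sufficient conditions for RFF dequantization are compatible with a provable quantum advantage. The advantage survives even when the classical competitor may use a quantum computer throughout training. Furthermore, under our assumptions, no efficiently checkable criterion is both necessary and sufficient for RFF-dequantizability. A general constructive theorem must assume more about the model or the data.

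The hardness statements are conditional. The data are cryptographic, and the polynomials involved are large. We make no claim that natural datasets behave in this way. Whether a similar gap occurs for physically motivated data remains open.

---

## Appendix A: Related Work

*Dequantization.* Fourier surrogates were introduced in Ref. [2]. RFF was applied to QNNs in Refs. [3, 4] and to QKs and classification in Ref. [5]. Refs. [4, 5] both note that a practical algorithm needs efficient access to the sampling distribution. Tensor-network alternatives, including a recent learner based on cross interpolation, appear in Ref. [10].

*Learning separations.* Liu, Arunachalam and Temme [11] based a QK advantage on discrete logarithms. Gyurik and Dunjko [12] distinguished hardness of evaluation from hardness of identification. Jerbi et al. [13] studied classical predictors produced by quantum training. Their quantum models without such predictors are models for which no small classical circuit exists. In our easy instances a one-cosine predictor exists and the whole model has a small Fourier sum, yet quantum training cannot find a predictor. Indistinguishable ensembles with very different resources are familiar from pseudoentanglement [14].

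*Techniques.* Two decryption methods tied together by a consistency proof form the Naor–Yung paradigm [15]. Building a cryptographic validity check into a concept is an idea of Angluin and Kharitonov [16]. Checking quadratic equations through a tensor encoding comes from the Hadamard PCP [17].

Göös, Harms and Riazanov [18], following work of Sherstov and Storozhenko, showed that the indicator of rank-one matrices has a constant-error approximation with bounded Fourier sum, although its exact Fourier sum is exponential. For the Hamming ball of radius one, error $\delta$ is achievable with Fourier sum $O(\log(1/\delta))$ [19]. Theorem III.4 obtains a polylogarithmic dependence on $1/\delta$ for the encoded solutions of an arbitrary quadratic system. Lemma C.1 adapts the error-locator argument for BCH codes [20], and is close in spirit to the low-rank decompositions of Khot and Saket [21].

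## Appendix B: Background

We use four published results.

**Fact B.1 (Dual-mode zero-knowledge proofs [22]).** Under Assumption II.1, every NP relation with statements of a fixed polynomial length has a classical polynomial-time non-interactive proof system with a deterministic verifier. Its reference string $\mathrm{crs}$ can be sampled in a *binding* mode or a *hiding* mode, and the following hold.

1. The two modes are computationally indistinguishable.
2. Honest proofs are accepted in both modes.
3. Except with negligible probability over a binding $\mathrm{crs}$, no false statement has an accepted proof.
4. There are classical polynomial-time simulators $(\mathrm{crs},\tau)\leftarrow S_1$ and $\pi\leftarrow S_2(\tau,\text{statement})$. For every statement with a witness, the simulated pair $(\mathrm{crs},\pi)$ is within negligible total variation distance of a hiding $\mathrm{crs}$ with an honest proof.

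Only property 1 is computational. Its reduction from LWE does not rewind the distinguisher, so it applies to quantum distinguishers. We may take property 2 to hold with certainty: in the negligible event that its proof would be rejected, the prover sends the witness, which the verifier also accepts.

**Fact B.2 (Leftover hash lemma [23]).** For uniform $\mathbf B\in\mathbb F_Q^{N\times(n+1)}$ and $r\in\{0,1\}^N$, the pair $(\mathbf B,\mathbf B^Tr)$ is within total variation distance $\sqrt{Q^{n+1}/2^N}$ of uniform.

**Fact B.3 (Deuring [24]).** For a prime $Q\ge5$ and any integer $J$ with $|J|<2\sqrt Q$, some elliptic curve $y^2=x^3+ax+b$ over $\mathbb F_Q$ has exactly $Q+1+J$ points.

**Fact B.4 (Hamiltonian simulation [25]).** Let a unitary $B$ have a Hermitian matrix $H$ as its top-left block, and let $|\theta|\le1$ and $0<\delta<1/2$. There is a circuit whose top-left block is within $\delta$ of $e^{i\theta H}$ in operator norm. It makes $O(\log(1/\delta))$ possibly controlled calls to $B$ and $B^\dagger$. Its other gates do not depend on $B$, and can be computed in time polynomial in $\log(1/\delta)$ and the number of qubits.

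## Appendix C: Proof of Theorem III.4

We first define the encoding and a notion of rank. We then show that a low-rank input behaves like a combination of a few encodings. Finally, we cancel all combinations of two or more encodings by interpolation.

### 1. Settings and definitions

Identify $\mathbb F_Q^m$ with the field $\mathbb K=\mathbb F_{Q^m}$, and let $\mathrm{tr}:\mathbb K\to\mathbb F_Q$ be the trace. Let $V$ be the $\mathbb F_Q$-space of functions
$$\zeta\mapsto\mathrm{tr}\,A(\zeta),\qquad A\in\mathbb K[\zeta],\quad\deg A\le Qt .$$
It contains the constants and the $m$ coordinate functions, and $\dim V\le mQt+1$. Let $V_j$ be the span of all products of $j$ elements of $V$. Then $V=V_1\subseteq V_2\subseteq\cdots$, and the polynomials of $\mathcal S$ lie in $V_2$.

Put $d=\dim V_7$. After choosing a basis, we identify $X\in\mathbb F_Q^d$ with a linear functional on $V_7$. The encoding $\mathrm{ev}(\zeta)$ is evaluation at $\zeta$. The vector $z(X)$ lists the values of $X$ on the coordinate functions.

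A basis and its multiplication rules can be computed in polynomial time. Indeed, every function on $\mathbb K$ is a unique polynomial reduced modulo $\zeta^{Q^m}-\zeta$, and the elements of $V_7$ involve at most $(mQt+1)^7$ monomials in total.

Let $r(X)$ be the rank of the bilinear form $(v,h)\mapsto X(vh)$ on $V\times V_6$. Define
$$\mathcal L=\{X:r(X)\le t\}.$$
Every $\mathrm{ev}(\zeta)$ has rank one. For uniform $v\in V$ and $h\in V_6$, averaging over $h$ leaves the probability that $v$ lies in the left kernel. Hence
$$\mathbb E\,e_Q\big(X(vh)\big)=Q^{-r(X)}.\tag{C1}$$

### 2. Low-rank functionals

**Lemma C.1.** If $r(X)\le t$, there are a set $\Lambda\subseteq\mathbb K$ with $|\Lambda|\le t$ and nonzero weights $\lambda_\zeta\in\mathbb F_Q$ such that
$$X(h)=\sum_{\zeta\in\Lambda}\lambda_\zeta h(\zeta)\qquad\text{for all }h\in V_5 .$$

*Proof.* Let $\tilde V_j$ be the $\mathbb K$-span of $V_j$ among functions $\mathbb K\to\mathbb K$. Functions with values in $\mathbb F_Q$ that are independent over $\mathbb F_Q$ remain independent over $\mathbb K$. So $X$ extends $\mathbb K$-linearly to $\tilde V_7$, and the rank is unchanged.

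Expanding in a basis dual to the trace shows that $\tilde V$ contains all polynomials of degree at most $Qt$. The map $h\mapsto h^Q$ raises the coefficients of $h$, in an $\mathbb F_Q$-valued basis, to the power $Q$. It is therefore a bijection of each $\tilde V_j$, and $X(h^Q)=X(h)^Q$. It follows that $\tilde V$ is spanned by the functions $A^{Q^a}$ with $\deg A\le Qt$ and $a\ge0$.

For $j\in\{4,5,6\}$, define the subspace
$$R_j=\{v\in\tilde V:\ X(vh)=0\text{ for all }h\in\tilde V_j\}.$$
Then $R_6\subseteq R_5\subseteq R_4$, and each $R_j$ is closed under $v\mapsto v^Q$. We use two further properties.

**(a)** *Let $j\in\{5,6\}$. If a polynomial $A$ of degree at most $Qt$ lies in $R_j$, then its multiples of degree at most $Qt$ lie in $R_{j-1}$.* This holds because the cofactor lies in $\tilde V$ and can be absorbed into $h$.

**(b)** *Let $P\ne0$ have degree at most $t$, and suppose its multiples of degree at most $Qt$ lie in $R_j$. Then*
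$$A^{Q^a}-\big(A^{Q^a}\bmod P\big)\in R_j\qquad(\deg A\le Qt,\ a\ge0).$$
For $a=0$ this is the hypothesis. Suppose it holds for $a$, with remainder $B$. Taking $Q$-th powers gives $A^{Q^{a+1}}-B^Q\in R_j$. Since $\deg B^Q\le Qt$, we also have $B^Q-(B^Q\bmod P)\in R_j$. Adding the two proves the claim for $a+1$.

*Step 1: a locator polynomial.* The polynomials of degree at most $t$ form a space of dimension $t+1>r(X)$. Hence some nonzero such polynomial $P$ lies in $R_6$. By (a), its multiples of degree at most $Qt$ lie in $R_5$.

Apply (b) with $A(\zeta)=\zeta$, once with $a=0$ and once with $a=m$. Since $\zeta^{Q^m}=\zeta$ as functions on $\mathbb K$, we obtain
$$G:=(\zeta^{Q^m}-\zeta)\bmod P\ \in R_5 .$$

*Step 2: distinct roots in $\mathbb K$.* Let $P_0=\gcd(P,G)$. It divides $\zeta^{Q^m}-\zeta$, so it is a product of distinct linear factors. Let $\Lambda_0$ be its set of roots, so that $|\Lambda_0|\le t$.

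Every multiple of $P_0$ of degree at most $Qt$ can be written as $AP+BG$ with $\deg B<\deg P$. Then $\deg BG\le2t\le Qt$, and hence $\deg AP\le Qt$. By (a), both terms lie in $R_4$. So (b) applies to $P_0$ with $j=4$.

For a function $w$ on $\mathbb K$, let $I(w)$ be the polynomial of degree less than $|\Lambda_0|$ that agrees with $w$ on $\Lambda_0$. (It is zero if $\Lambda_0$ is empty.) Reduction modulo $P_0$ is exactly this interpolation. Thus (b) gives
$$v-I(v)\in R_4\qquad\text{for all }v\in\tilde V.\tag{C2}$$

*Step 3: products.* Let $v,v'\in\tilde V$ and $h\in\tilde V_3$. The polynomial $I(v)I(v')$ has degree at most $2t$, so it lies in $\tilde V$. Three applications of (C2) give
$$X(vv'h)=X\big(I(v)v'h\big)=X\big(I(v)I(v')h\big)=X\big(I(vv')h\big).$$
Iterating yields $X(v_1\cdots v_5)=X(I(v_1\cdots v_5))$.

Let $E_\zeta$ be the Lagrange basis polynomials on $\Lambda_0$, and put $\lambda_\zeta=X(E_\zeta)$. Then $X(h)=\sum_{\zeta\in\Lambda_0}\lambda_\zeta h(\zeta)$ on $\tilde V_5$. Applying this to $h=E_\zeta^Q$ gives $\lambda_\zeta^Q=\lambda_\zeta$, so $\lambda_\zeta\in\mathbb F_Q$. Discarding the points of weight zero completes the proof. ∎

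### 3. Isolating a single point

We need a phase whose average can be tuned and does not depend on the unknown weights $\lambda_\zeta$. Let $\mathcal J=\{\pm1,\pm3,\dots,\pm(2t-1)\}$.

**Lemma C.2.** For each $J\in\mathcal J$ there is a polynomial $T_J$ of degree five in three variables over $\mathbb F_Q$ such that
$$\mathbb E_{a\in\mathbb F_Q^3}\,e_Q\big(\lambda T_J(a)\big)=J/Q^2\qquad\text{for every }\lambda\ne0 .$$
It can be found in time $\mathrm{poly}(Q)$.

*Proof.* We have $|J|<2\sqrt Q$. By Fact B.3, exhaustive search finds a curve $y^2=C(x)$ with $Q+1+J$ points. Equivalently, $\sum_x\chi(C(x))=J$, where $\chi$ is the quadratic character. The number of points is odd, so the curve has no point of order two. Hence $C$ has no root in $\mathbb F_Q$.

Put $T_J(a)=a_1^2-C(a_3)a_2^2$. For $c\ne0$ we have $\sum_ae_Q(ca^2)=\chi(c)\Gamma$, where the Gauss sum $\Gamma$ satisfies $\Gamma^2=\chi(-1)Q$. The average over $a_1,a_2$ is therefore
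$$\chi(\lambda)\,\chi(-\lambda C(a_3))\,\Gamma^2/Q^2=\chi(C(a_3))/Q .$$
Averaging over $a_3$ gives $J/Q^2$. ∎

**Lemma C.3.** There are efficiently computable rationals $\alpha_J$ with $|\alpha_J|\le Q^2/J^2$ such that, for $1\le j\le t$,
$$\sum_{J\in\mathcal J}\alpha_J\,(J/Q^2)^j=\mathbf 1[j=1].$$

*Proof.* Let $\ell_J=\prod_{J'\ne J}J'/(J'-J)$ be the Lagrange weights for evaluation at zero. Then $\sum_J\ell_JJ^{j-1}=\mathbf 1[j=1]$, so $\alpha_J=Q^2\ell_J/J$ satisfies the identity.

Write $J=2i-(2t-1)$ with $0\le i\le2t-1$. Then
$$|J\ell_J|=\frac{((2t-1)!!)^2}{2^{2t-1}\,i!\,(2t-1-i)!}\le\frac{((2t-1)!!)^2}{(2t-2)!!\,(2t)!!}=\frac{2t-1}{2t}\prod_{l=1}^{t-1}\frac{4l^2-1}{4l^2}<1 .$$
This gives the bound on $\alpha_J$. ∎

### 4. Construction of $\Phi$

For independent uniform $v_1,v_2,v_3\in V$, the function $T_J(v_1,v_2,v_3)$ lies in $V_5$. Define
$$\Psi(X)=\sum_{J\in\mathcal J}\alpha_J\,\mathbb E\,\mathrm{Re}\,e_Q\Big(X\big(T_J(v_1,v_2,v_3)\big)\Big).$$
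Let $\mathcal A$ be the set of $X$ with $X(1)=1$ that vanish on every polynomial of $\mathcal S$. Set
$$\Phi(X)=Q^{1-r(X)}\cdot\mathbf 1_{\mathcal A}(X)\cdot\Psi(X).$$

*Fourier sum.* By (C1), the first factor has an expansion of weight $Q$. The second has weight $1$, since it is the average of $e_Q$ of a random linear combination of the defining equations. For the third, choose $J$ with probability proportional to $J^{-2}$. This gives weight $Q^2\sum_{J\in\mathcal J}J^{-2}\le\pi^2Q^2/4\le3Q^2$. The product has weight $3Q^3$.

*Soundness and completeness.* Suppose $X\in\mathcal A$ has a representation as in Lemma C.1. The set $\Lambda$ is nonempty because $X(1)=1$. By polynomial interpolation and surjectivity of the trace, the values of a uniform $v\in V$ on $\Lambda$ are independent and uniform. Lemma C.2 then gives
$$\mathbb E\,e_Q\Big(\sum_{\zeta\in\Lambda}\lambda_\zeta\,T_J\big(v_1(\zeta),v_2(\zeta),v_3(\zeta)\big)\Big)=(J/Q^2)^{|\Lambda|}.$$
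By Lemma C.3, $\Psi(X)=\mathbf 1[|\Lambda|=1]$. If $\Lambda=\{\zeta\}$, then $\lambda_\zeta=X(1)=1$. In that case $z(X)=\zeta$, and $\zeta$ solves $\mathcal S$.

Thus, for $X\in\mathcal L$, we have $\Phi(X)=Q^{1-r(X)}$ if $z(X)$ solves $\mathcal S$ and $X$ agrees with $\mathrm{ev}(z(X))$ on $V_5$. Otherwise $\Phi(X)=0$. This rule is computable in polynomial time, and it gives the value $1$ on encoded solutions.

*Tail.* If $r(X)>t$, replace the expectation in $\Psi$ by a single sample. This is an unbiased estimate of $\Phi(X)$ with absolute value at most $Q^{-t}\cdot3Q^2$. ∎

## Appendix D: Proof of Theorem III.1

### 1. Seeds and data

Let $Q$ be the least prime that is at least $n^3$, and put
$$t=n+3,\qquad N=2(n+1)\lceil\log_2Q\rceil,\qquad M=3Q^4+1 .$$
Then $t\le\sqrt Q$. A seed is a triple $\sigma=(\mathbf A,b,\mathrm{crs})$, where $\mathbf A\in\mathbb F_Q^{N\times n}$ is uniform.

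- Under $\mathsf E$, we take $b=\mathbf As+e$, with $s$ uniform and $e$ Gaussian of width $3\sqrt n$. The string $\mathrm{crs}$ is binding.
- Under $\mathsf H$, the vector $b$ is uniform. The string $\mathrm{crs}$ is hiding.

Changing first $b$ and then $\mathrm{crs}$ proves **indistinguishability**, by Assumption II.1 and Fact B.1.

Regev's encryption [7] of a bit $\beta$ with randomness $r\in\{0,1\}^N$ is
$$\mathrm{Enc}(\beta;r)=(c_1,c_2)=\big(\mathbf A^Tr,\ b^Tr+\beta\lfloor Q/2\rfloor\big).$$
We apply Fact B.1 to statements $(\mathbf A,b,u,c)$. A witness is a triple $(\beta,w,r)$ such that the verifier of $g$ accepts $(u,\beta,w)$ and $c=\mathrm{Enc}(\beta;r)$.

Next we write verification of a proof $\pi$ as a quadratic system $\mathcal S$. Its variables are the entries of $c$, the bits of $u$, $c$ and $\pi$, and the wires of a NAND circuit. The circuit checks that the binary entries of $c$ are below $Q$ and that $\pi$ is accepted. The equations say that the bits are Boolean, that they represent $c$, that every gate is correct, and that the output is $1$.

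Let $\zeta(u,c,\pi)$ be the assignment obtained by running the circuit. The solutions of $\mathcal S$ are exactly these assignments for accepted triples. Apply Theorem III.4 to $\mathcal S$. Note that $d\ge m>n$.

To sample from $P_\sigma$, draw $(u,g(u),w)$, encrypt $g(u)$ with uniform $r$, and compute an honest proof $\pi$. Output
$$x=\frac{2\pi}{Q}\,\mathrm{ev}\big(\zeta(u,c,\pi)\big),\qquad y=(-1)^{g(u)} .$$
Here elements of $\mathbb F_Q$ are represented by $0,\dots,Q-1$. The sampler uses only the seed.

### 2. The quantum neural network

Say that $s'\in\mathbb F_Q^n$ *opens* the seed if every entry of $b-\mathbf As'$ has a representative in $[-n,n]$. Reading $(c_1,c_2)$ from $z(X)$, define
$$L_{s'}(X)=c_2-s'\cdot c_1,\qquad\Delta(a)=\operatorname{sign}\cos(2\pi a/Q).$$
The map $L_{s'}$ is linear in $X$.

Consider the following procedure, which takes $X\in\mathbb F_Q^d$ and outputs a random sign.

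1. Suppose $X\in\mathcal L$. If $\Phi(X)=0$, output a uniform sign. Otherwise read $u$ from $z(X)$, compute $g(u)$ with the quantum algorithm, and output a sign with mean $\Phi(X)(-1)^{g(u)}$.
2. Suppose $X\notin\mathcal L$. Draw the tail estimate $\xi$ of $\Phi(X)$ and an independent uniform $s'\in\mathbb F_Q^n$. If $s'$ opens the seed, output a sign with mean $Q^n\,\xi\,\Delta(L_{s'}(X))$. Otherwise output a uniform sign.

Step 2 is well defined because $Q^n|\xi|\le3Q^{n+2-t}=3/Q$. Let $F(X)$ be the mean output when all subroutines are exact.

To read the input $x$, prepare $Q^{-1/2}\sum_{l<Q}|l\rangle$ on $\lceil\log_2Q\rceil$ qubits for each coordinate $j$. Apply $|l\rangle\mapsto e^{ilx_j}|l\rangle$, which is one layer of single-qubit Hamiltonian-encoding gates. Then apply the inverse Fourier transform modulo $Q$ and measure.

The outcomes $X_j$ are independent, with
$$\Pr[X_j=a]=\Big|\frac1Q\sum_{l<Q}e^{il(x_j-2\pi a/Q)}\Big|^2 .$$
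If $x_j=2\pi a/Q$, the outcome is $a$ with certainty. Expanding the square gives, for $0\le\kappa<Q$,
$$\mathbb E\,e_Q(\kappa X_j)=\Big(1-\frac\kappa Q\Big)e^{i\kappa x_j}+\frac\kappa Q\,e^{i(\kappa-Q)x_j}.\tag{D1}$$

Put $f^\circ(x)=\mathbb E[F(X)\mid x]$ and $\delta=(4Q)^{-d}$. We amplify the algorithm for $g$, implement the sampling steps and fixed gates with polynomially many bits of precision, and defer all measurements. This gives a polynomial-size unitary circuit $U(x)$ such that
$$f_\sigma(x):=\langle0|U(x)^\dagger Z\,U(x)|0\rangle\quad\text{satisfies}\quad\sup_x|f_\sigma(x)-f^\circ(x)|\le\delta ,\tag{D2}$$
where $Z$ acts on the output qubit. Both functions have frequencies in $\Omega=\{\omega\in\mathbb Z^d:\|\omega\|_\infty<2Q\}$, and $|\Omega|\le1/\delta$.

On the support of $P_\sigma$, completeness gives $f^\circ(x)=y$. This proves **accuracy** of the QNN for every seed.

### 3. The Fourier sum for easy seeds

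Except with negligible probability over $\mathsf E$, the following three events hold.

- No false statement has an accepted proof. This is Fact B.1.
- The key $s$ opens the seed. This follows from the Gaussian tail bound.
- No other vector opens the seed. A second opening $s'$ would put all entries of $\mathbf A(s-s')$ in $[-2n,2n]$. By a union bound, this has probability at most $Q^n((4n+1)/Q)^N\le Q^{-n}$.

Fix such a seed. For every $\beta$ and every $r\in\{0,1\}^N$, the ciphertext $\mathrm{Enc}(\beta;r)$ satisfies $c_2-s\cdot c_1=e^Tr+\beta\lfloor Q/2\rfloor$. Here $|e^Tr|\le Nn=o(Q)$, so
$$(-1)^\beta\cos\big(2\pi(c_2-s\cdot c_1)/Q\big)\ge1/2 .\tag{D3}$$
Let $\omega^*$ be an integer coefficient vector of $L_s$. Then (D3) gives $y\cos(\omega^*\cdot x)\ge1/2$ on the data.

**Lemma D.1.** For every $X\in\mathbb F_Q^d$, we have $F(X)=\Phi(X)\,\Delta(L_s(X))$.

*Proof.* Let $X\in\mathcal L$. If $\Phi(X)=0$, both sides vanish. Otherwise $z(X)$ contains an accepted proof, so its ciphertext equals $\mathrm{Enc}(g(u);r)$ for some $r$. By (D3), $\Delta(L_s(X))=(-1)^{g(u)}$, as required.

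Now let $X\notin\mathcal L$. Only the guess $s'=s$ contributes to the mean, and it has probability $Q^{-n}$. Hence $F(X)=\mathbb E[\xi]\,\Delta(L_s(X))=\Phi(X)\,\Delta(L_s(X))$. ∎

The Fourier coefficients of $\Delta$ on $\mathbb F_Q$ have absolute value at most $1$. Choosing its frequency uniformly therefore gives an expansion of weight $Q$. Given $s$ as advice, $F$ thus has an expansion of weight $3Q^4$.

By (D1), averaging over $X$ turns each character of $\mathbb F_Q^d$ into an efficiently samplable convex combination of functions $e^{i\omega\cdot x}$. So the coefficients of $f^\circ$ satisfy $|c^\circ_\omega|\le3Q^4p^\circ_\omega$, for a distribution $p^\circ$ that can be sampled classically given $s$.

By (D2), $|c_\omega-c^\circ_\omega|\le\delta\le1/|\Omega|$. Therefore, for $\omega\in\Omega$,
$$|c_\omega|\le3Q^4p^\circ_\omega+\frac1{|\Omega|}=:Mp_\omega .$$
The distribution $p$ is a mixture of $p^\circ$ and the uniform distribution on $\Omega$. Summing gives $\|\hat f_\sigma\|_1\le M$. This proves **dequantizability** of the QNN.

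### 4. The quantum kernel

The unitary $B(x)=\big(U(x)^\dagger ZU(x)\big)\otimes Z$ has the single-qubit Hamiltonian $f_\sigma(x)Z$ as its top-left block. To control $B(x)$, it is enough to control its two $Z$ gates.

Apply Fact B.4 with $\theta=1/(2M)$ and error $\delta'=2^{-Qd^2}$, and run the resulting circuit on $|0\rangle|+\rangle$. This is a polynomial-size Hamiltonian encoding. Let $\rho(x)$ be its state and $k_\sigma$ its fidelity kernel. The ideal state is
$$\rho^\circ(x)=|0\rangle\langle0|\otimes\tfrac12\Big(I+e^{if_\sigma(x)/M}|0\rangle\langle1|+e^{-if_\sigma(x)/M}|1\rangle\langle0|\Big).$$
The two state vectors have overlap at least $1-\delta'$, so $\|\rho(x)-\rho^\circ(x)\|_2\le2\sqrt{\delta'}$ for all $x$. The ideal kernel is $\cos^2\big((f_\sigma(x)-f_\sigma(x'))/(2M)\big)$, which gives the kernel values stated in Sec. III.A.

*Accuracy.* Let
$$O=-\frac{2}{\sin(1/M)}\,|0\rangle\langle0|\otimes Y ,$$
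so that $\|O\|_2\le3M$. On the data, concavity of the sine gives
$$y\,\mathrm{Tr}[O\rho(x)]\ \ge\ \frac{2\sin(yf_\sigma(x)/M)}{\sin(1/M)}-6M\sqrt{\delta'}\ \ge\ 2(1-\delta)-6M\sqrt{\delta'}\ \ge\ 1 .$$
This function has zero hinge risk and RKHS norm at most $3M$, for every seed.

*Dequantizability.* For the seeds fixed in App. D.3, submultiplicativity and the exponential series show that $e^{\pm if_\sigma/M}-1$ has Fourier sum at most $e-1$. Subtracting the constant state $|0\rangle\langle0|\otimes|+\rangle\langle+|$ from $\rho^\circ$ then gives
$$\sum_\omega\|\rho^\circ_\omega\|_2\le1+(e-1)=e .$$

The circuit calls $U$ and $U^\dagger$ a total of $O(Qd^2)$ times. Hence the frequency set $\Omega'$ of $\rho$ has size $2^{O(d\log(Qd))}$. By the Cauchy–Schwarz and Bessel inequalities,
$$\sum_\omega\sqrt{q_\omega}=\sum_{\omega\in\Omega'}\|\rho_\omega\|_2\le e+2\sqrt{|\Omega'|\,\delta'}\le3 .$$

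### 5. Hard seeds

For each seed, let $h_\sigma$ be a most accurate predictor of size at most $T(n)$. The map $\sigma\mapsto h_\sigma$ need not be efficient. Draw $\sigma\sim\mathsf H$ and $(x,y)\sim P_\sigma$, and change this experiment twice.

First, generate $\mathrm{crs}$ with $S_1$ and $\pi$ with $S_2$. The statement and witness are independent of $\mathrm{crs}$. By Fact B.1, the joint distribution of $(\sigma,u,c,\pi)$ changes negligibly in total variation.

Second, replace $c$ by an independent uniform vector. The randomness $r$ is now used only in $c$, and $(\mathbf A,b)$ is uniform. By Fact B.2, this change is also negligible.

Both changes are statistical, so they alter $\Pr[h_\sigma(x)=y]$ negligibly, however $h_\sigma$ depends on $\sigma$.

In the final experiment, $\sigma$, $\tau$, $c$ and the coins of $S_2$ are independent of $u$. Fix values of them that maximize the success probability. Then
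$$u\ \longmapsto\ h_\sigma\Big(\tfrac{2\pi}{Q}\,\mathrm{ev}\big(\zeta(u,c,S_2(\tau,(\mathbf A,b,u,c)))\big)\Big)$$
is a polynomial-size classical circuit that predicts $(-1)^{g(u)}$ with at least that probability. Since $g$ is classically hard, the probability is at most $1/2+\mathrm{negl}(n)$. This proves **hardness** and completes the proof of Theorem III.1. ∎
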